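# A Short Convergence Proof for a Distributed Prescribed-Time Observer Under a Block Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of a corrected form of the theorem of de Heij, Niazi, Johansson, and Ahmed on distributed prescribed-time observers for globally Lipschitz systems in block-triangular form. The proof consists of one scaling and one scalar differential inequality. It uses only the first of their four matrix inequalities and yields a stronger stability property. We assume a compatibility condition on the gains and the nonlinearity. The condition holds whenever the Lipschitz estimate behind the original proof is true, and also whenever each observer injects its measurement into its own block only. Some added condition is unavoidable, since a three-state example shows that the theorem is false as originally stated. If the powers of the time-varying gain are adjusted between blocks of unequal size, the same proof applies without the condition.

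## I. Introduction

In distributed state estimation, several observers monitor one system, and each of them measures too little to recover the state alone. They compensate by exchanging estimates over a communication graph. Asymptotically convergent designs are available for linear systems [2], [3] and for classes of nonlinear systems [4].

When the estimate is needed by a deadline, one can use gains that diverge at that deadline. This approach was developed for regulation in [5], for linear observers in [6], and for centralized nonlinear observers in, among others, [7], [8]. A distributed observer of this type is proposed in [1]. Its main theorem asserts that four linear matrix inequalities (LMIs) guarantee convergence at the prescribed time.

The proof in [1], which is the only one we know, divides the error by powers of the gain and bounds the scaled nonlinearity in a separate lemma. Three of the LMIs then make the derivative of the scaling offset the nonlinearity after a switching time. The intervals before and after that time are treated separately, and the resulting bound is carried back through an unbounded change of coordinates. The later single-output result [8] is stated under a Hurwitz condition alone, but its proof also uses an auxiliary matrix inequality, a switching time, and a return to the original coordinates.

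In this paper, we multiply the error by nonnegative powers of the gain, so that the scaled error dominates the original one. The nonlinearity and the derivative of the scaling then form a single lower-order term, whose sign is irrelevant. This removes three LMIs, the switching time, the separate lemma, and the return to the original coordinates. One integration gives an explicit bound on the entire time interval.

We do not prove [1, Theorem 1] exactly as stated, because that statement is false (Section VI). The cause is [1, Lemma 1], which can fail when the blocks have different sizes. Our Theorem 1 therefore includes a compatibility condition. It covers every instance in which the inequality of that lemma is true, and further instances in which it is not (Proposition 1). All remaining instances are covered after a small change to the observer (Corollary 1).

The tools are classical. Dominating a Lipschitz term by high gain is the method of [9], and scaling a chain of integrators from its last state is customary [10]. Block-dependent weights are an idea from multi-output observer design [11], [12]. Scaling by a divergent function comes from [5], [6], and related scalar differential inequalities are studied in [13]. The observer and the Lyapunov matrix are those of [1]. Our contribution is the shorter argument, together with the counterexample and the correction.

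## II. Preliminaries

*Notations:* We write $\operatorname{sym}(M)=M+M^\top$ and $\overline M=I_N\otimes M$. The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote stacking and block-diagonal concatenation. Vector norms are Euclidean. For a scalar $\rho>0$ and a diagonal matrix $W=\operatorname{diag}(w_k)$, we set $\rho^W=\operatorname{diag}(\rho^{w_k})$.

*Graph theory:* The graph $\mathcal G$ has nodes $1,\dots,N$ and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $j$ transmits to $i$. Its Laplacian is defined by $(\mathcal Lv)_i=\sum_j a_{ij}(v_i-v_j)$. If $\mathcal G$ is strongly connected, there is a unique positive row vector $r$ with $r\mathcal L=0$ and $r\mathbf 1_N=N$ (see [3]). We set $R=\operatorname{diag}(r_1,\dots,r_N)$.

## III. System Definition

As in [1], the system is

$$\dot x=Ax+B\varphi(x),\qquad y^i=H^ix=x_{i1},\quad i=1,\dots,N. \tag{1}$$

The state $x\in\mathbb R^n$ consists of blocks $x_i=\operatorname{col}(x_{i1},\dots,x_{in_i})$. The block-diagonal matrices $A$ and $B$ encode the chains of integrators

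$$\dot x_{ik}=x_{i,k+1}\quad(k<n_i),\qquad \dot x_{in_i}=\varphi_i(x_1,\dots,x_i).$$

**Assumption 1.** There are constants $\gamma_i\ge 0$ such that $|\varphi_i(x)-\varphi_i(v)|\le\gamma_i\|x-v\|$ for all $x,v\in\mathbb R^n$.

**Assumption 2.** The communication graph is strongly connected.

With $H=\operatorname{col}(H^1,\dots,H^N)$, the pair $(A,H)$ is observable by construction, so the remaining assumption of [1] is automatic.

## IV. Design Problem

### A. Observer and Time-Varying Gains

Fix $t_0\ge0$, $T>0$, and $m\ge1$. Let $D=\operatorname{diag}(D_1,\dots,D_N)$ with $D_i=\operatorname{diag}(1,\dots,n_i)$. On $[t_0,t_0+T)$, define

$$\mu(t)=\frac{T}{T+t_0-t},\qquad g=\mu^{1+m},\qquad \Gamma=g^D.$$

Thus $\mu(t_0)=1$ and $\dot\mu=\mu^2/T$. Given gains $L^i\in\mathbb R^n$, the observer of [1] is

$$\dot z^i=Az^i+B\varphi(z^i)+\Gamma L^i(y^i-H^iz^i)-g\,r_i\sum_{j=1}^N a_{ij}(z^i-z^j). \tag{2}$$

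By Assumption 1, the solutions of (1) and (2) exist on all of $[t_0,t_0+T)$.

Let $e^i=x-z^i$, $e=\operatorname{col}(e^i)_{i=1}^N$, and $\Delta\Phi=\operatorname{col}(\varphi(x)-\varphi(z^i))_{i=1}^N$. For every $\rho>0$, the chain structure gives

$$\rho^{-D}A\rho^{D}=\rho A,\qquad H^i\rho^D=\rho H^i. \tag{3}$$

Hence the error system is

$$\dot e=g\,\overline\Gamma\,\Theta\,\overline\Gamma^{-1}e+\overline B\Delta\Phi, \tag{4}$$

where

$$\Theta=\operatorname{diag}(A-L^1H^1,\dots,A-L^NH^N)-R\mathcal L\otimes I_n.$$

### B. Prescribed-Time Convergence and the Original Criterion

**Definition 1** ([6], [1]). The error system is *fixed-time, globally uniformly asymptotically stable* (FGUAS) if, for some class $\mathcal{KL}$ function $\beta$, every solution satisfies

$$\|e(t)\|\le\beta(\|e(t_0)\|,\mu(t)-1),\qquad t\in[t_0,t_0+T).$$

It is *eventually* FGUAS (E-FGUAS) if the solutions are finite up to some $t_*\in[t_0,t_0+T)$ and satisfy this bound from $t_*$ onward.

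Consider $P=\operatorname{diag}(P_1,\dots,P_N)$ with $P_i=P_i^\top>0$, row vectors $Q_i$, and the gains $L^i=P_i^{-1}Q_i^\top$. In this notation, [1, Theorem 1] asserts that (4) is E-FGUAS if

$$\operatorname{sym}(P\Theta)\le-\epsilon_1I \tag{5}$$

and

$$\operatorname{sym}(P\overline D)\ge\epsilon_2I,\qquad P\le\epsilon_3I,\qquad \epsilon_2\ge\frac{2\epsilon_3k_fT}{(1+m)\mu(t_*)} \tag{6}$$

for some $\epsilon_1,\epsilon_2,\epsilon_3>0$ and $t_*\in[t_0,t_0+T)$. Here $k_f^2=N\sum_i(n_i\gamma_i)^2$. The proof there rests on [1, Lemma 1], which claims that, for all states and times,

$$\|\overline\Gamma^{-1}\overline B\Delta\Phi\|\le k_f\|\overline\Gamma^{-1}e\|. \tag{7}$$

## V. Main Result

This section shows that (5) alone implies the FGUAS property, under a condition weaker than (7). We say that $\varphi_i$ *depends on* $x_{jl}$ if changing only that coordinate can change its value. We call the gains *local* if each $L^j$ vanishes outside block $j$.

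**Assumption 3** (Compatibility). There are numbers $s_i\ge n_i$, $i=1,\dots,N$, such that

- (C1) $s_i=s_j$ whenever block $i$ of $L^j$ is nonzero;
- (C2) $s_i-n_i\le s_j-l$ whenever $\varphi_i$ depends on $x_{jl}$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let (5) hold for some $P=P^\top>0$ and $\epsilon_1>0$. Then, for all $t\in[t_0,t_0+T)$,*

$$\|e(t)\|\le\sqrt\kappa\;\mu^{\kappa c}(t)\exp\big(-\alpha[\mu^m(t)-1]\big)\,\|e(t_0)\|, \tag{8}$$

*where*

$$\kappa=\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)},\qquad \alpha=\frac{\epsilon_1T}{2m\lambda_{\max}(P)},\qquad c=(1+m)\max_i s_i+T\Big(\sum_i\gamma_i^2\Big)^{1/2}.$$

*In particular, (4) is FGUAS, and therefore E-FGUAS with any $t_*\in[t_0,t_0+T)$.*

We first check that Assumption 3 excludes no case in which the argument of [1] is valid.

**Proposition 1.** *Assumption 3 holds in each of the following cases:*

1. *Inequality (7) holds with some constant $k_f$, and the gains are arbitrary.*
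2. *The block sizes satisfy $n_1\le\dots\le n_N$, and the gains are arbitrary.*
3. *The gains are local, and the block sizes and $\varphi$ are arbitrary.*

*Proof.* Suppose that $\varphi_i$ depends on $x_{jl}$. In case 1, choose $x,v$ that differ only in this coordinate and satisfy $\varphi_i(x)\ne\varphi_i(v)$, and set $z^1=\dots=z^N=v$. The left side of (7) is at least a positive multiple of $g^{-n_i}$, while the right side is a multiple of $g^{-l}$. Letting $g\to\infty$ gives $l\le n_i$. In case 2, triangularity gives $l\le n_j\le n_i$. In both cases, $s_1=\dots=s_N=n$ works. In case 3, take $s_i=n_i$. ∎

*Proof of Theorem 1.* Define

$$S=\operatorname{diag}(s_1I_{n_1},\dots,s_NI_{n_N}),\qquad W=S-D,\qquad \xi=g^{\overline W}e.$$

Since $W\ge0$ and $g\ge g(t_0)=1$, we have $\|e\|\le\|\xi\|$, with equality at $t_0$.

The matrix $S$ commutes with $A$ and, by (C1), with every $L^jH^j$. Hence $g^{\overline W}\overline\Gamma=g^{\overline S}$ commutes with $\Theta$, and (4) becomes

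$$\dot\xi=g\Theta\xi+d,\qquad d=\frac{(1+m)\mu}{T}\,\overline W\xi+g^{\overline W}\overline B\Delta\Phi. \tag{9}$$

The nonzero entries of the last term have the form $g^{s_i-n_i}[\varphi_i(x)-\varphi_i(z^p)]$. Only the coordinates $(j,l)$ on which $\varphi_i$ depends affect this difference, and for these (C2) gives $g^{s_i-n_i}|e^p_{jl}|\le|\xi^p_{jl}|$. Each such entry is therefore at most $\gamma_i\|\xi^p\|$ in modulus. As $\mu\ge1$, it follows that $\|d\|\le c\mu\|\xi\|/T$.

By (5), the function $V=\xi^\top P\xi$ then satisfies

$$\dot V\le\Big(\frac{2\kappa c\,\mu}{T}-\frac{\epsilon_1g}{\lambda_{\max}(P)}\Big)V=2V\,\frac{\mathrm d}{\mathrm dt}\big(\kappa c\ln\mu-\alpha\mu^m\big).$$

Integrating from $t_0$ to $t$ yields (8). Definition 1 holds with

$$\beta(\delta,\sigma)=\sqrt\kappa\,\delta\sup_{u\ge1+\sigma}u^{\kappa c}\exp(-\alpha[u^m-1]).\qquad ∎$$

Condition (C1) was used only to obtain (9). One can instead obtain (9) by adjusting the observer, with no restriction on the solution of the LMI.

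**Corollary 1.** *Let Assumptions 1 and 2 hold, and let (5) hold for some $P=P^\top>0$ and $\epsilon_1>0$. Modify (2) so that entry $k$ of block $i$ of $L^j$ is multiplied by $g^{k+n_j-n_i}$ instead of $g^k$. Then the error satisfies (8) with $s_i=n_i$, and the error system is FGUAS.*

*Proof.* For $s_i=n_i$, condition (C2) holds and the modified gain equals $g^{n_j}g^{-W}L^j$. Since $H^jg^{-W}=g^{1-n_j}H^j$, this gain contributes $-gL^jH^j\xi^j$ to $\dot\xi^j$. Thus (9) holds, and the rest of the proof is unchanged. ∎

We next address feasibility. The following lemma is a version of the strong-coupling argument of [2], [3]. It is used only in Remark 1 and in the counterexample.

**Lemma 1.** *Let Assumption 2 hold. Suppose that $K=[K^1\ \cdots\ K^N]\in\mathbb R^{n\times N}$ and $X=X^\top>0$ satisfy $\operatorname{sym}(X(A-KH))<0$. Then, for all sufficiently large $\rho$, the choice*

$$P_j=\rho^DX\rho^D,\qquad L^j=N\rho^{-D}K^j,\qquad Q_j=(P_jL^j)^\top \tag{10}$$

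*satisfies (5) for some $\epsilon_1>0$.*

*Proof.* See the Appendix. ∎

**Remark 1.** Each chain in (1) is observable from its own output, so there is a block-diagonal $K$ with $A-KH$ Hurwitz. A Lyapunov equation supplies $X$, and the gains (10) are local. By Theorem 1 and Proposition 1, every system and graph satisfying Assumptions 1 and 2 thus admit gains for which the unmodified observer (2) has an FGUAS error system. These gains do not depend on $T$ or on the Lipschitz constants. The gains computed in the numerical example of [1] are also local.

## VI. Counterexample

We now show that Assumption 3 cannot simply be dropped, even when (6) is imposed. Take $N=2$, $n_1=2$, $n_2=1$, and

$$\dot x_{11}=x_{12},\qquad\dot x_{12}=0,\qquad\dot x_{21}=x_{12},\qquad y^1=x_{11},\qquad y^2=x_{21}. \tag{11}$$

Here $\varphi_1=0$ and $\varphi_2=x_{12}$, so $\varphi$ is triangular and globally Lipschitz.

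**Proposition 2.** *For system (11), any strongly connected graph on two nodes, and any $t_0\ge0$, $T>0$, $m\ge1$, there is a solution of (5) and (6) for which (4) is not E-FGUAS.*

*Proof.* Here $D=\operatorname{diag}(1,2,1)$. Let

$$K=\begin{bmatrix}2&2\\6&4\\2&2\end{bmatrix},\qquad X=\begin{bmatrix}2&-1&2\\-1&1&-2\\2&-2&5\end{bmatrix}.$$

Direct multiplication gives

$$-\tfrac12\operatorname{sym}(X(A-KH))=\begin{bmatrix}2&-1&3\\-1&1&-2\\3&-2&6\end{bmatrix},\qquad \operatorname{sym}(XD)=\begin{bmatrix}4&-3&4\\-3&4&-6\\4&-6&10\end{bmatrix}.$$

The leading principal minors of $X$ and of these two matrices are $(2,1,1)$, $(2,1,1)$, and $(4,7,6)$, so all three are positive definite. By Lemma 1, the choice (10) satisfies (5) for large $\rho$. Moreover,

$$\operatorname{sym}(P_jD)=\rho^D\operatorname{sym}(XD)\rho^D>0.$$

Hence (6) holds with $\epsilon_2$ small, $\epsilon_3=\lambda_{\max}(P)$, and $t_*$ close enough to $t_0+T$.

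Now let $w=[1\ \ 0\ \ {-1}]$. Every term in the derivative of $w(e^1+e^2)$ vanishes:

- The model terms vanish because $w(Av+B\varphi(v))=v_{12}-v_{12}=0$ for every $v$.
- The injection terms vanish because $w\Gamma L^j=2(g/\rho)\,wK^j=0$.
- The consensus terms cancel because $\mathbf 1_2^\top R\mathcal L=r\mathcal L=0$.

For $x(t_0)=\operatorname{col}(1,0,0)$ and $z^1(t_0)=z^2(t_0)=0$, we obtain $w(e^1+e^2)\equiv2$. The Cauchy–Schwarz inequality gives $\|e(t)\|\ge1$ on $[t_0,t_0+T)$, whereas the E-FGUAS property requires $e(t)\to0$. ∎

**Remark 2.** The example also locates the error in [1]. With $\zeta=\overline\Gamma^{-1}e$, the vector on the left side of (7) has the entries $g^{-1}e^p_{12}=g\,\zeta^p_{12}$, so no constant $k_f$ exists. The single-chain estimate invoked in [1, Appendix A] does not cover a nonlinearity that depends on a higher coordinate of a longer chain.

## VII. Conclusion

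For globally Lipschitz systems and under a compatibility condition, one LMI and one differential inequality show that the distributed observer of [1] converges at the prescribed time, with a bound valid from the initial time. The condition holds in every case where the original proof is valid, and for all local gains. Without it the original theorem can fail, but adjusting the powers of the gain restores convergence for every solution of the LMI. We do not claim that the condition is necessary for each individual design.

## Appendix: Proof of Lemma 1

For $\zeta\in\mathbb R^{nN}$, write $\rho^{\overline D}\zeta=\eta=\operatorname{col}(\eta^1,\dots,\eta^N)$. By (3) and (10),

$$\rho\,\zeta^\top P\Theta\zeta=f(\eta)-\rho\,h(\eta),$$

where

$$f(\eta)=\sum_j(\eta^j)^\top X(A-NK^jH^j)\eta^j,$$

$$h(\eta)=\eta^\top(R\mathcal L\otimes X)\eta=\frac12\sum_{i,j}r_ia_{ij}(\eta^i-\eta^j)^\top X(\eta^i-\eta^j).$$

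The last equality uses $r\mathcal L=0$. Thus $h\ge0$ and, by strong connectivity, $h$ vanishes only at vectors $\eta=\mathbf 1_N\otimes v$. At such a vector with $v\ne0$,

$$f(\eta)=Nv^\top X(A-KH)v<0.$$

Consequently, $h$ is positive on the compact set $\{\eta:\|\eta\|=1,\ f(\eta)\ge0\}$, and $f/h$ is bounded there. For every $\rho>0$ exceeding this bound, $f-\rho h$ is negative on the whole unit sphere. Hence $\operatorname{sym}(P\Theta)<0$, which is (5) for some $\epsilon_1>0$. ∎
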